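# Design of an Asymptotically Delay-Optimal Stochastic Traffic Regulator for Stationary Ergodic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay bounds from stochastic network calculus hold only if each flow obeys its burstiness contract. The $(\sigma^*,\rho)$ regulator of Kordi Boroujeny and Mark limits the fraction of time that the virtual workload of a flow spends above a threshold. We show that it can violate the corresponding probability bound at arbitrarily late times, and that its mean delay can exceed the minimum by an arbitrarily large factor. For packet lengths bounded above and away from zero, we then construct a randomized causal regulator that does not know the input statistics and covers all thresholds at or above the one-packet margin $\delta$. It meets the time-fraction bound at all times on every input. It meets the probability bound at every instant on every stationary input. On every stable, stationary and ergodic input with finite mean workload, its long-run mean delay is the least possible among causal first-come first-served regulators that meet the bound, including those that know the input law. The optimality is asymptotic, and no convergence rate is claimed.

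**Index Terms**—Stochastic network calculus, traffic shaper, burstiness bounds, delay optimality, ergodic processes.

## I. Introduction

A network can promise a delay bound to a flow only if it limits what the competing flows send. In the deterministic calculus of Cruz [3], the $(\sigma,\rho)$ regulator does this. Stochastic calculi [4]–[6] admit more traffic by bounding only the tail of the burstiness. In particular, *generalized stochastically bounded burstiness* (gSBB) [6] requires that, at every instant, the workload of a rate-$\rho$ queue fed by the flow be at least $\gamma$ with probability at most $f(\gamma)$.

Kordi Boroujeny and Mark [1], [2] took up the problem of enforcing such a contract. They replace the probability by the *overshoot ratio*, the fraction of elapsed time during which the workload was at least $\gamma$. Their main result [1, Theorems 2 and 3] states that their regulator keeps this ratio below $f(\gamma)$ at all times for $\gamma$ in a bounded range $[T_1,T]$. Here $T_1$ is at least the one-packet margin $\delta$, and the largest burst parameter is assumed never to be exceeded.

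Two questions remain. The calculus uses a probability at a given instant, and a bound on a time average does not supply one. Also, minimal delay is a design goal in [1], but no optimality result is proved. In Section V we show that the regulator of [1] fails on both counts.

Our main result, Theorem 2, gives one regulator with the following properties, for any positive non-increasing $f$.

1. On every input, it bounds the overshoot ratio at all times and all $\gamma\ge\delta$. No upper threshold or bound on the workload is needed.
2. On every stationary input, ergodic or not, it enforces the gSBB inequality itself at all times and all $\gamma\ge\delta$.
3. On every stable, stationary and ergodic input with finite mean workload, it attains the least long-run mean delay of any causal first-come first-served (FCFS) regulator that meets the contract. The same holds for other continuous non-decreasing delay penalties, under the corresponding moment condition.

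To our knowledge, the last two properties have not been obtained before for a regulator of this kind.

Several ingredients are borrowed. The variable burst parameter and the overshoot ratio come from [1]. Optimal decisions for unknown ergodic processes go back to Algoet [7]. Aggregating finite-memory experts for this purpose is the method of Györfi, Lugosi and Morvai [8], and countable families that approximate every measurable rule are used by Hanneke [9]. Uziel and El-Yaniv [10] treat ergodic prediction with convex losses under a constraint that is met in the limit. Our problem has a queue, decisions that are stopping times, and a continuum of non-convex constraints that must hold at all times. Related control problems are studied by Neely [11], against finite-lookahead policies, and by Haskell and Jain [12], for known Markov models with dominance constraints. Our restart scheme combines the random-index idea of online-to-batch conversion [13] with the replacement times of reservoir sampling [14].

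Section II fixes the model, and Section III analyzes regulators packet by packet. Section IV gives the construction and the main theorem. Section V compares it with [1], and Section VI concludes. Proofs are in the appendices.

## II. Background on Network Calculus

### A. Traffic and Regulators

Let $A(s,t;R)$ be the amount of traffic that a stream $R$ carries in $[s,t]$. Its virtual workload is

$$W_\rho(t;R)=\max_{0\le s\le t}\,[A(s,t;R)-\rho(t-s)].\tag{1}$$

The input $R_{\rm i}$ and the output $R_{\rm o}$ use links of capacity $C>\rho$. Packet $j$ starts to arrive at time $s_j>0$ and has length $L_j\in[L_{\min},L_{\max}]$, where $L_{\min}>0$ and $s_{j+1}\ge s_j+L_j/C$. Put

$$\delta_j=(1-\rho/C)L_j,\qquad \delta=(1-\rho/C)L_{\max}.$$

A *regulator* chooses release times $t_j\ge s_j$ with $t_{j+1}\ge t_j+L_j/C$. The delay of packet $j$ is $d_j=t_j-s_j$. A regulator may use a random seed independent of the input.

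All regulators are *causal*: whether $t_j\le t$ is a Borel function of $t$, the seed, and the pairs $(s_i,L_i)$ with $s_i\le t$. A regulator may therefore use arrivals that occur while a packet is waiting.

### B. Stochastic Burstiness Bounds

Write $W(t)=W_\rho(t;R_{\rm o})$, and fix a non-increasing $f:[\delta,\infty)\to(0,1]$. The gSBB contract is

$$\mathsf P\{W(t)\ge\gamma\}\le f(\gamma),\qquad t\ge0,\ \gamma\ge\delta.\tag{2}$$

Let $O_\gamma(t)$ be the Lebesgue measure of $\{u\le t:W(u)\ge\gamma\}$. The time-average contract is

$$o_\gamma(t):=O_\gamma(t)/t\le f(\gamma),\qquad t>0,\ \gamma\ge\delta.\tag{3}$$

A contract on $[T_1,T]$, as in [1], is the special case in which $f=1$ below $T_1$ and $f=f(T)$ above $T$.

Thresholds below $\delta$ cannot be included for general $f$. Every packet of length $L_{\max}$ keeps $W$ above $\gamma<\delta$ for a time of at least $(\delta-\gamma)/(C-\rho)$. A small value of $f(\gamma)$ would thus cap the throughput below $\rho$.

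### C. Stationary Traffic and the Delay Criterion

An input is *stationary* if it is the part in $(0,\infty)$ of a shift-invariant marked point process on $\mathbb R$. Suppose this process is also ergodic, with intensity $\nu>0$. Let $\mathsf P^0$ be its Palm law, under which packet $0$ arrives at time $0$, and let $\omega_j$ be the two-sided input as seen from packet $j$.

We use the following facts [15, Chs. 1–2]. They remain true when i.i.d. marks are attached to the packets. The law $\mathsf P^0$ is invariant under the shift to the next packet. For measurable $h\ge0$, Campbell's formula gives

$$\mathsf E\sum_j h(s_j,\omega_j)=\nu\int \mathsf E^0h(s,\omega_0)\,ds.\tag{4}$$

If $F_j=F(\omega_j)\ge0$ and $\mathsf E^0F_0<\infty$, then

$$\frac1t\sum_{0<s_j\le t}F_j\to\nu\,\mathsf E^0F_0\tag{5}$$

almost surely under $\mathsf P$ and $\mathsf P^0$, and in $L^1(\mathsf P)$. The same holds backward in time.

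Let $\bar x_j$ be the workload that packet $j$ finds in a rate-$\rho$ queue fed by the two-sided input. If $\nu\mathsf E^0L_0<\rho$, Loynes' theorem says that $\bar x_j$ is finite, and is zero for infinitely many $j$ in both directions.

Fix a continuous non-decreasing penalty $\varphi$ with $\varphi(0)=0$. The choice $\varphi(d)=d$ gives the mean delay. Our optimality result assumes

$$\nu\,\mathsf E^0L_0<\rho,\qquad \mathsf E^0\varphi(\bar x_0/\rho)<\infty.\tag{6}$$

The second condition is automatic if $\varphi$ is bounded. Define

$$Z(t)=\frac1{\nu t}\sum_{0<s_j\le t}\varphi(d_j),\qquad D(\Pi)=\liminf_{t\to\infty}\mathsf EZ(t),\tag{7}$$

where the delays are those of the regulator $\Pi$.

**Definition 1.** A regulator is *admissible* for a given input law if $\limsup_{t\to\infty}\mathsf E\,o_\gamma(t)\le f(\gamma)$ for every $\gamma\ge\delta$. The optimal penalty $D^*$ is the infimum of $D(\Pi)$ over admissible regulators.

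These regulators may be designed for the input law and may have unbounded memory. Any regulator that satisfies (2) or (3), even only in the limit, is admissible.

## III. Analysis of Regulators with Variable Burst Size

### A. Release Levels

Let $x_j=W_\rho(s_j;R_{\rm i})$. In the virtual queue, packet $j$ starts and ends service at the times

$$e_j=s_j+x_j/\rho=\max\{s_j,c_{j-1}\},\qquad c_j=e_j+L_j/\rho,\tag{8}$$

with $c_0=0$. Both times are known at $s_j$. Cruz's $(0,\rho)$ regulator releases packet $j$ at $e_j$.

A *busy period* consists of a packet with $x_j=0$ and the run of packets with $x_j>0$ that follows it. We write $\alpha_j$ for the arrival time of the first packet in the busy period of $j$.

Call a regulator *conserving* if $t_j\le e_j$ always. The *level* of packet $j$ is then $y_j=\rho(e_j-t_j)$, so that $d_j=(x_j-y_j)/\rho$.

**Proposition 1.** A sequence $(y_j)$ is the level sequence of a conserving schedule if and only if

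$$0\le y_j\le x_j,\qquad y_j\le y_{j-1}+\delta_{j-1}\quad(j\ge2).\tag{9}$$

In that case $W(t)\ge w_j(t)$ for $t\ge t_j$, with equality on $[t_j,t_{j+1}]$, where

$$w_j(t)=\min\{y_j+(C-\rho)(t-t_j),\ \rho[c_j-t]^+\}.\tag{10}$$

Level $0$ is therefore always available. At that level, $w_j(t)<\delta$ except possibly at $t=e_j+L_j/C$.

**Proposition 2.** Replacing the release times $t_j$ of any regulator by $\min\{t_j,e_j\}$ gives a conserving regulator. No delay increases, and $O_\gamma(t)$ does not increase for $\gamma\ge\delta$.

### B. Overshoot Charge

The overshoot duration can be attributed to individual packets. With $|\cdot|$ denoting length, define the *charge*

$$\psi_\gamma(y,L)=\Big(\frac1{C-\rho}+\frac1\rho\Big)\,\Big|\,[y,\,y+(1-\rho/C)L]\cap[\gamma,\infty)\Big|.\tag{11}$$

It is non-decreasing in $y$, non-increasing in $\gamma$, and at most $L/\rho$. It vanishes when $\gamma\ge y+\delta$.

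**Proposition 3.** For a conserving regulator and $\gamma>0$,

$$\sum_{j:\,c_j\le t}\psi_\gamma(y_j,L_j)\le O_\gamma(t)\le\sum_{j:\,s_j\le t}\psi_\gamma(y_j,L_j).\tag{12}$$

Propositions 1–3 are proved in Appendix A.

## IV. The Stochastic Regulator

### A. Random Restarts

We first show how to pass from (3) to (2). The idea is to make the age of the regulator at time $t$ uniform on $[0,t]$, for every $t$.

Let $\Pi$ be conserving. For $r\ge0$, let $\Pi^r$ be a copy of $\Pi$ that starts empty at time $r$ and sees only the packets with $s_j>r$. Its quantities carry the superscript $r$.

Draw *restart times* from a Poisson process on $(0,\infty)$ with intensity $dt/t$, independently of the input. They are drawn in advance, so the regulator knows the next one. Consecutive restart times $r<r'$ bound an *epoch* $(r,r']$. Packet $j$ is *interior* to this epoch if $r<\alpha_j$ and $c_j\le r'$.

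The *restarted regulator* $\mathcal R\Pi$ uses the levels

$$y_j=\begin{cases}y_j^r,& j\text{ is interior to an epoch }(r,r'],\\ 0,&\text{otherwise.}\end{cases}$$

Given the input and the restart times, the seed of each copy must have the law that $\Pi$ requires. Different copies may share randomness.

**Theorem 1.** Fix $\gamma\ge\delta$. Let $\Pi$ be conserving, and suppose that it satisfies $o_\gamma(t)\le f(\gamma)$ for all $t>0$, all inputs and all seeds. Then $\mathcal R\Pi$ is a conserving regulator with the same property. Moreover, on every stationary input, $\mathcal R\Pi$ satisfies $\mathsf P\{W(t)\ge\gamma\}\le f(\gamma)$ for all $t\ge0$.

The proof is in Appendix B.

*Remark.* Theorem 1 already gives an inexpensive gSBB regulator. Fix $\delta\le T_1<\dots<T_M$, and let $\Pi$ choose the largest $y_j$ allowed by (9) and by

$$\sum_{i\le j}\psi_{T_m}(y_i,L_i)\le s_jf(T_{m+1}),\qquad m<M.$$

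This takes $O(M)$ operations per packet. By (12), $\Pi$ satisfies (3) on $[T_1,T_M]$. Hence $\mathcal R\Pi$ satisfies (2) on that range for every stationary input.

### B. Release Rules

To minimize delay, we need a countable family of rules that can imitate any causal regulator. Attach independent uniform marks $U_j\in[0,1]$ to the packets.

For $0<v\le x_j$, packet $j$ would be released at level $v$ at time $\theta=e_j-v/\rho$. The *view* $V_j(v)\in(\mathbb R^3)^{\mathbb Z}$ records what is known at that time. Its $i$th entry is $(s_{j+i}-\theta,L_{j+i},U_{j+i})$ if packet $j+i$ has been seen by time $\theta$, and $(0,0,0)$ otherwise.

Let $\mathcal A$ be the algebra generated by the sets on which one real coordinate is at most a given rational number. It is countable and generates the Borel sets. Each of its members depends on finitely many entries.

**Definition 2.** A *rule* is a finite list of pairs $(v,A_v)$, with $v>0$ rational and $A_v\in\mathcal A$. Its *proposal* for packet $j$ is

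$$\sigma_j=\max\big(\{0\}\cup\{v:\ v\le x_j,\ V_j(v)\in A_v\}\big).\tag{13}$$

The views become available in decreasing order of $v$, so $\sigma_j$ is known at time $e_j-\sigma_j/\rho$. Enumerate all rules, inserting empty rules where necessary, so that rule $k$ uses only values $v\le k$.

### C. The Learning Regulator

The regulator $\Pi_{\rm L}$ runs in stages $q=1,2,\dots$. Stage $q$ consists of $4^q+1$ time blocks of length $q$, and a packet belongs to the block in which it arrives. All packets in the first block of a stage get level $0$. The other blocks are *working blocks*, and each is handled in three steps.

**1) Simulate each rule $k\le q$ separately.** The first packet of the block gets level $0$. A later packet $j$ has the candidate level $\hat y=\min\{\sigma_j,y_{j-1}+\delta_{j-1}\}$. It gets this level if

$$\psi_\gamma(\hat y,L_j)+\sum_{i<j,\ i\text{ in the block}}\psi_\gamma(y_i,L_i)\le q\,f(\gamma+1/q)\tag{14}$$

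for all $\gamma\in\Gamma_q=\{\delta+m/q:m=0,\dots,q^2\}$. Otherwise it gets level $0$. Let $d_j^{(k)}$ be the resulting delay.

**2) Score the rules.** The loss of rule $k$ in block $B$ is

$$\ell_{B,k}=\sum_{j\in B}\min\{q,\varphi(d^{(k)}_j)\}.$$

It lies in $[0,\Lambda_q]$, where $\Lambda_q=q(1+qC/L_{\min})$.

**3) Follow one rule.** Using fresh randomness, draw $I_B=k\le q$ with probability proportional to

$$\exp\Big(-2^{-q}\Lambda_q^{-1}\sum_{B'}\ell_{B',k}\Big),\tag{15}$$

where $B'$ ranges over the earlier working blocks of the stage. Use the simulated levels of rule $I_B$ throughout $B$.

These levels satisfy (9), and the procedure is causal. Test (14) is needed at the time

$$e_j-\hat y/\rho=\max\{e_j-\sigma_j/\rho,\ t_{j-1}+L_{j-1}/C\},$$

when all its terms are known. The draw $I_B$ is not needed until the first packet $j$ of $B$ leaves at $e_j$. By then, every simulation has released all packets of earlier blocks.

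### D. Main Result

Let $\Pi^\star=\mathcal R\Pi_{\rm L}$, where all copies read the same marks $U_j$ and make their draws independently. This regulator depends only on $\rho$, $C$, $L_{\min}$, $L_{\max}$, $f$ and $\varphi$.

**Theorem 2.** The regulator $\Pi^\star$ has the following properties.

**(a)** For every input and every seed, $o_\gamma(t)\le f(\gamma)$ for all $t>0$ and $\gamma\ge\delta$. No packet is delayed longer than by the $(0,\rho)$ regulator.

**(b)** For every stationary input, $\mathsf P\{W(t)\ge\gamma\}\le f(\gamma)$ for all $t\ge0$ and $\gamma\ge\delta$.

**(c)** For every stationary and ergodic input that satisfies (6),

$$\limsup_{t\to\infty}Z(t)\le D^*\ \text{ almost surely},\qquad \lim_{t\to\infty}\mathsf E|Z(t)-D^*|=0.$$

The proof is in Appendix C. In the setting of (c), meeting both contracts at all times, without knowing the input law, thus costs nothing in the long run. In particular, if the input already satisfies the gSBB bound, then $D^*=0$ and the mean penalty tends to zero.

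At time $t$ the regulator simulates $O(\log t)$ rules. A good rule may appear very late in the enumeration, so (c) gives no guarantee at a finite horizon.

The stationarity assumption in (b) cannot simply be removed.

**Proposition 4.** Let $\varphi(d)=d$, and suppose $f(\gamma_0)<1$ for some $\gamma_0\ge\delta$. No regulator has property (c) and also satisfies (2) on every deterministic input.

The proof is in Appendix D.

## V. Comparison with the $(\sigma^*,\rho)$ Regulator

Take $\rho=1$, $C=2$ and all packet lengths equal to $2$, so that $\delta=1$. Let $\Pi_{\rm KM}$ be the regulator of [1, Theorems 2 and 3] on its finest grid. That is, $T_i=i$ for $i<M$, where $M=T-1\ge4$, and $T_M$ is sufficiently large.

**Proposition 5.**

(i) For any $f$ with $f(1)\le1/6$, there is a stationary and ergodic input satisfying (6) on which $\Pi_{\rm KM}$ gives
$$\limsup_{t\to\infty}\mathsf P\{W(t)\ge1\}\ge2/5.$$

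(ii) Let $f=1/6$ on $[1,\infty)$ and $\varphi(d)=d$. For each $n\ge3$, there is a stationary and ergodic input satisfying (6) for which $D^*\le2/5$, while the long-run mean delay of $\Pi_{\rm KM}$ is at least $(n-1)(n-2)/(10n)$.

The proof is in Appendix D. In (i), the regulator spends its overshoot allowance at predictable times. In (ii), it spends the allowance on small bursts and has none left for large ones. On the same inputs, $\Pi^\star$ keeps the probability in (i) at most $f(1)$ and the long-run mean delay in (ii) at most $2/5$.

*Remark.* The input in (i) also shows that $\Pi_{\rm KM}$ can exceed (3) by $O(1/t)$ when $f$ is constant on $[1,T]$. The reason is that its test at the highest threshold omits the final descent of the workload. Theorem 2 of [1] therefore needs a further condition on $f$. None of our proofs uses that theorem.

## VI. Conclusion

At thresholds $\gamma\ge\delta$, a single regulator can bound the overshoot ratio on all inputs and enforce gSBB at every instant on stationary inputs. It can also attain the least long-run delay penalty on stationary ergodic inputs that satisfy (6). The two contracts alone cost $O(M)$ operations per packet on a range covered by $M$ thresholds. Convergence rates and efficient rule families for particular traffic models remain open.

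## Appendix A. Proofs of Propositions 1–3

*Proof of Proposition 1.* The condition $s_j\le t_j\le e_j$ is the same as $0\le y_j\le x_j$. If $x_j>0$, then $e_j=e_{j-1}+L_{j-1}/\rho$. In this case $t_j\ge t_{j-1}+L_{j-1}/C$ is equivalent to $y_j\le y_{j-1}+\delta_{j-1}$. If $x_j=0$, then $y_j=0$ and $t_j=e_j\ge c_{j-1}$, so both inequalities hold.

We prove (10) by induction. The induction hypothesis gives $W(t_j)=\rho[c_{j-1}-t_j]^+$, which equals $y_j$ in both cases above. The workload then rises with slope $C-\rho$ for a time $L_j/C$. Afterwards it equals $[y_j+L_j-\rho(t-t_j)]^+=\rho[c_j-t]^+$ until the next release. Later packets can only increase it. ∎

*Proof of Proposition 2.* The minimum of two valid schedules is valid, and $e_j$ is known at $s_j$. Mark the new regulator by a prime. Fix $t$, and let $j$ be the last packet with $t'_j\le t$. If there is none, then $W'(t)=0$.

If $t'_j=e_j$, then $W'(t)<\delta$ except at one instant. Otherwise $t'_j=t_j$, and the two cumulative outputs agree at time $t$. The new cumulative output is at least the old one at all earlier times, so (1) gives $W'(t)\le W(t)$. ∎

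*Proof of Proposition 3.* Let $W_n$ be the workload of the first $n$ output packets alone. The function $[W_n-\gamma]^+$ starts and ends at zero, so its total rise equals its total fall. By (10), the total rise is

$$\sum_{j\le n}\big|[y_j,y_j+\delta_j]\cap[\gamma,\infty)\big|.$$

Rises have slope $C-\rho$ and falls have slope $-\rho$. Hence $W_n$ spends a total time $\sum_{j\le n}\psi_\gamma(y_j,L_j)$ at or above $\gamma$.

Now $W_n\le W$, with equality up to $t_{n+1}$, and $W_n=0$ after $c_n$. For the lower bound in (12), take the last $n$ with $c_n\le t$. For the upper bound, take the last $n$ with $s_n\le t$. ∎

## Appendix B. Proof of Theorem 1

Let $j$ be interior to $(r,r']$. The copy $\Pi^r$ sees a subset of the input, so its virtual queue is also empty at $\alpha_j$. Hence $x^r_i=x_i$ throughout the busy period of $j$.

If $x_j>0$, then $j-1$ is interior to the same epoch. If $x_j=0$, then $y_j=0$. In both cases (9) holds. Whether $j$ is interior is known at $s_j$, and an interior packet leaves at $t_j^r$. Thus $\mathcal R\Pi$ is causal and conserving.

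Let $\mathcal N$ be the countable set of times

$$s_i+\sum_{m=i}^{j-1}L_m/\rho+L_j/C,\qquad i\le j.$$

It contains every time $e_j+L_j/C$. Let $r(t)$ be the last restart time before $t$. We claim that, for $t\notin\mathcal N$,

$$W(t)\ge\gamma\ \Longrightarrow\ W^{r(t)}(t)\ge\gamma.\tag{B.1}$$

Let $j$ be the last packet with $t_j\le t$. Then $w_j(t)=W(t)\ge\delta$ and $t\notin\mathcal N$, so $y_j>0$. Therefore $j$ is interior to some epoch $(r,r']$. Since $w_j(t)>0$, we have $r<s_j\le t<c_j\le r'$, and so $r=r(t)$. Finally, $w_j(t)=w^r_j(t)\le W^r(t)$, which proves (B.1).

Summing (B.1) over epochs gives

$$O_\gamma(t)\le\sum_{r<t}(\min\{r',t\}-r)f(\gamma)=tf(\gamma).$$

Now let the input be stationary, and form $\mathcal N$ from the two-sided process. Then $\mathsf P\{t\in\mathcal N\}$ does not depend on $t$. Its integral is zero by Fubini's theorem, so it vanishes.

For $0<u<t$, we have $\mathsf P\{r(t)\le u\}=e^{-\ln(t/u)}=u/t$. Thus $r(t)$ is uniform on $(0,t)$ and independent of the input. By (B.1) and stationarity,

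$$\mathsf P\{W(t)\ge\gamma\}\le\frac1t\int_0^t\mathsf P\{W^r(t)\ge\gamma\}\,dr=\frac1t\int_0^t\mathsf P\{W^0(t-r)\ge\gamma\}\,dr.$$

The right side is the expected overshoot ratio of $\Pi$ at time $t$, which is at most $f(\gamma)$. The case $t=0$ is trivial. ∎

## Appendix C. Proof of Theorem 2

### A. Parts (a) and (b)

Consider a working block of $\Pi_{\rm L}$ in stage $q$. Its levels are at most $q$, so its total charge is zero for $\gamma\ge\delta+q$.

For $\delta\le\gamma<\delta+q$, choose $\gamma'\in\Gamma_q$ with $\gamma'\le\gamma<\gamma'+1/q$. Level $0$ carries no charge, so by (14) the total charge at $\gamma$ is at most $qf(\gamma'+1/q)\le qf(\gamma)$.

Each working block that begins before $t$ immediately follows a block of the same length that ends before $t$. The lengths of these working blocks therefore sum to at most $t$. By (12), $\Pi_{\rm L}$ satisfies (3). Theorem 1 now gives (a) and (b).

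### B. Part (c): Existence of a Good Rule

Bars denote quantities of the two-sided stationary queue. If $\bar\alpha_j>r\ge0$, then $x^r_j=x_j=\bar x_j$. In general, $x_j^r\le x_j\le\bar x_j$. Every delay of a conserving regulator or copy therefore has penalty at most

$$\Phi_j:=\varphi(\bar x_j/\rho).$$

The $(0,\rho)$ regulator is admissible, so $D^*\le\mathsf E^0\Phi_0<\infty$.

Given a rule, let $\bar\sigma_j$ be its proposals on the two-sided marked input. Define

$$\tilde y_j=\min\{\bar\sigma_j,\tilde y_{j-1}+\delta_{j-1}\},\qquad \tilde d_j=(\bar x_j-\tilde y_j)/\rho.$$

The recursion starts from $0$ in each busy period, so it is well defined.

**Lemma C.1.** For every $\epsilon>0$, there are a rule and an $\eta>0$ such that, with $G=\{\delta,\delta+\eta,\delta+2\eta,\dots\}$,

$$\mathsf E^0\varphi(\tilde d_0)\le D^*+5\epsilon,\tag{C.1}$$

$$\nu\,\mathsf E^0\psi_\gamma(\bar\sigma_0,L_0)<f(\gamma+2\eta)\quad\text{for all }\gamma\in G.\tag{C.2}$$

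*Proof. Step 1: Constants.* Let

$$m_\eta=\sup\{\varphi(b)-\varphi(a):0\le a\le b\le\bar x_0/\rho,\ b-a\le3\eta/\rho\}.$$

Then $m_\eta\le\Phi_0$, and $m_\eta\to0$ as $\eta\to0$. Choose a rational $\eta>0$ with $\mathsf E^0m_\eta\le\epsilon$. Choose a positive multiple $K$ of $\eta$ with $\mathsf E^0[\Phi_0;\bar x_0>K]\le\epsilon$.

Take an admissible $\Pi$ with $D(\Pi)<D^*+\epsilon$. By Proposition 2, we may assume it is conserving. Modify it so that, with a small probability decided by its seed, it uses level $0$ throughout. We still have $D(\Pi)<D^*+\epsilon$. Since $f>0$, we now also have $\limsup_t\mathsf Eo_\gamma(t)<f(\gamma)$ for every $\gamma\ge\delta$.

We can therefore choose a horizon $H$ such that:

- $\mathsf EZ(H)\le D^*+\epsilon$;
- $\mathsf Eo_\gamma(H)<f(\gamma)$ for all $\gamma\in G$ with $\gamma\le\delta+K+2\eta$;
- $\mathsf E^0[\Phi_0\min\{1,(\bar c_0-\bar\alpha_0)/H\}]\le\epsilon$.

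The first condition holds for arbitrarily large $H$, and the other two hold for all large $H$.

*Step 2: A stationary version of $\Pi$.* In each two-sided busy period, split the mark of the first packet into two independent uniform variables $U'$ and $U''$. Let $r=\bar\alpha-U'H$, where $\bar\alpha$ is the start of the period, and run $\Pi^r$ with seed $U''$. Here $r$ may be negative.

For packets of this period, put $y_j^*=y_j^r$ if $\bar c_j\le r+H$, and $y^*_j=0$ otherwise. As in Appendix B, these levels satisfy (9). Let $d^*_j$ be the corresponding delays.

Consider packet $0$ under $\mathsf P^0$. Given the unmarked input, its $r$ is uniform on $(\bar\alpha_0-H,\bar\alpha_0)$, and its seed is independent of $r$. Let $\mathcal E=\{\bar c_0\le r+H\}$. For measurable $F\ge0$,

$$\begin{aligned}\nu\,\mathsf E^0[F(y_0^*,\bar x_0,L_0);\mathcal E]&=\frac\nu H\,\mathsf E^0\!\int\mathbf 1\{\bar c_0-H\le r<\bar\alpha_0\}\,F(y_0^r,\bar x_0,L_0)\,dr\\&=\frac1H\,\mathsf E\sum_{j:\ \bar\alpha_j>0,\ \bar c_j\le H}F(y_j,x_j,L_j).\end{aligned}$$

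The last step is (4) with $s=-r$, and $y_j$ denotes the level under $\Pi$ started at time $0$.

The conditional probability that $\mathcal E$ fails is $\min\{1,(\bar c_0-\bar\alpha_0)/H\}$. Taking $F=\varphi((x-y)/\rho)$ therefore gives

$$\mathsf E^0\varphi(d_0^*)\le D^*+2\epsilon.\tag{C.3}$$

Taking $F=\psi_\gamma(y,L)$, which vanishes at level $0$, and using the lower bound in (12) gives

$$\nu\,\mathsf E^0\psi_\gamma(y^*_0,L_0)\le\mathsf Eo_\gamma(H)<f(\gamma)\tag{C.4}$$

for $\gamma\in G$ with $\gamma\le\delta+K+2\eta$.

*Step 3: Rounding.* Let $\sigma^*_j$ be the largest $v\in\{\eta,2\eta,\dots,K\}$ with $y^*_j\ge v+2\eta$, or $0$ if there is none. For $\gamma\ge\delta$,

$$\sigma_j^*\ge\min\{y_j^*,K\}-3\eta,\qquad \psi_\gamma(\sigma^*_j,L_j)\le\psi_{\gamma+2\eta}(y_j^*,L_j).\tag{C.5}$$

By (C.4), inequality (C.2) holds with $\sigma_0^*$ in place of $\bar\sigma_0$. For $\gamma\ge\delta+K$, its left side is zero.

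Suppose $v\le\bar x_0$, and put $\theta=\bar e_0-v/\rho$. The view $V_0(v)$ determines the seed and, relative to $\theta$, the times $\bar\alpha_0$, $\bar c_0$, $r$ and all arrivals up to $\theta$. Also,

$$\{y_0^*\ge v+2\eta\}=\mathcal E\cap\{t_0^r\le\theta-2\eta/\rho\}.$$

By causality, this event has the form $\{V_0(v)\in B_v\}$ for a Borel set $B_v$. Thus $\sigma^*_j$ is given by (13), with the sets $B_v$ in place of $A_v$.

*Step 4: Finite memory.* Under any finite measure, a Borel set can be approximated by members of a generating algebra. So for any $\zeta>0$, there are sets $A_v\in\mathcal A$ whose rule satisfies $\mathsf P^0\{\bar\sigma_0\ne\sigma_0^*\}\le\zeta$. Charges are bounded, and only finitely many $\gamma\in G$ give a nonzero charge. Hence (C.2) holds for small $\zeta$.

Let $\mathcal F$ be the event that $\bar\sigma_i\ne\sigma_i^*$ for some $i\le0$ in the busy period of packet $0$. For any $n$,

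$$\mathsf P^0(\mathcal F)\le n\zeta+\mathsf P^0\{\text{this period has more than }n\text{ packets}\}.$$

We can therefore choose $\zeta$ so that also $\mathsf E^0[\Phi_0;\mathcal F]\le\epsilon$.

Outside $\mathcal F$, induction along the busy period using (9) and (C.5) gives $\tilde y_0\ge\min\{y_0^*,K\}-3\eta$. If also $\bar x_0\le K$, then $\tilde d_0\le d_0^*+3\eta/\rho$. Consequently,

$$\varphi(\tilde d_0)\le\varphi(d^*_0)+m_\eta+\Phi_0\mathbf 1\{\bar x_0>K\}+\Phi_0\mathbf 1_{\mathcal F}.$$

Together with (C.3), this proves (C.1). ∎

### C. Part (c): The Regulator Matches the Rule

Fix $\epsilon$, and let $k$ be the index of the rule in Lemma C.1. The statements below hold almost surely, and implied constants may be random. The block of a packet $j$, its stage $q_j$ and its delays $d_j^{(k)}$ refer to the copy in whose epoch it arrives.

Call a set of packets *sparse* if $o(t)$ of its members arrive in $(0,t]$. If $J_t$ is any set of $o(t)$ packets arriving in $(0,t]$, then

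$$\sum_{j\in J_t}\Phi_j=o(t).\tag{C.6}$$

Indeed, the sum is at most $b|J_t|+\sum_{0<s_j\le t}[\Phi_j-b]^+$. Apply (5) and let $b\to\infty$.

*Counting.* Only $O(\log t)$ epochs meet $[1,t]$. A copy of age at most $t$, where $t\ge1$, is in a stage $q\le1+\log_4t$. Each of its blocks therefore holds $O(\log t)$ packets. For fixed $b$, a copy spends a bounded time in stages $q\le b$. It follows that $\{j:q_j\le b\}$ is sparse, as is the set of packets in non-working blocks.

Call restart times and block boundaries *cuts*. For every fixed $b$, there are at most $t/b+O(\log t)$ cuts in $[1,t]$, so their number is $o(t)$.

Call packet $j$ *broken* if $\bar\alpha_j\le1$ or if $[\bar\alpha_j,\bar c_j]$ contains a cut. Apart from finitely many, broken packets with $\bar c_j-\bar\alpha_j\le b$ arrive within distance $b$ of a cut. They are therefore sparse. Packets with $\bar c_j-\bar\alpha_j>b$ arrive at the rate $\nu\mathsf P^0\{\bar c_0-\bar\alpha_0>b\}$, which tends to zero as $b\to\infty$. Hence the broken packets are sparse.

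An unbroken packet is interior, so its actual delay equals its delay in the copy.

**Lemma C.2.** Outside a sparse set, $d_j^{(k)}$ is defined and equals $\tilde d_j$.

*Proof.* Choose $h$ so that the rule ignores all entries of the view with index below $-h$. Call packet $i$ of the epoch $(r,r']$ *early* if $\bar\alpha_i\le r$ or if it is among the first $h$ packets of the epoch. For all other packets of the epoch, the copy's proposal equals $\bar\sigma_i$.

The early packets form an initial segment of each epoch, and all but at most $h$ of them are broken. So the packets in blocks that contain an early packet form a sparse set.

Call packet $j$ *$b$-heavy* if, for some $\gamma\in G$ and some interval $I\ni s_j$ with $|I|\ge b$,

$$\sum_{s_i\in I}\psi_\gamma(\bar\sigma_i,L_i)>|I|\,f(\gamma+2\eta).$$

Only finitely many $\gamma$ matter. By (C.2) and by (5) in both time directions, $\mathsf P^0\{0\text{ is }b\text{-heavy}\}\to0$ as $b\to\infty$.

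Let $j$ be unbroken and not $b$-heavy. Suppose that its block $B$ is a working block with no early packet, in a stage $q\ge\max\{b,k,1/\eta\}$. Given $\gamma\in\Gamma_q$, choose $\gamma'\in G$ with $\gamma'\le\gamma<\gamma'+\eta$. Levels and candidates never exceed proposals. So, for packets up to $j$, the left side of (14) is at most

$$\sum_{s_i\in B}\psi_{\gamma'}(\bar\sigma_i,L_i)\le qf(\gamma'+2\eta)\le qf(\gamma+1/q).$$

Thus no candidate up to $j$ is rejected. The busy period of $j$ begins inside $B$, so the simulated levels follow the same recursion as $\tilde y$ from the same start. Hence $d_j^{(k)}=\tilde d_j$.

By (5), the remaining packets have upper rate at most $\nu\mathsf P^0\{0\text{ is }b\text{-heavy}\}$. Let $b\to\infty$. ∎

*Regret.* List in time order the working blocks that lie entirely inside their epoch, over all epochs with $r'>1$. Let $\mathcal B_t$ consist of the listed blocks that end by time $t$. Then $|\mathcal B_t|\le t$, and all but $O(\log^3t)$ of the packets arriving in $(0,t]$ lie in these blocks.

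For each fixed $b$, the set $\{j:q_j\le b\}$ is sparse. The argument for (C.6) therefore gives $\sum_{0<s_j\le t}[\Phi_j-q_j]^+=o(t)$. Since $\varphi(d_j)\le\min\{q_j,\varphi(d_j)\}+[\Phi_j-q_j]^+$, and broken packets are sparse, (C.6) yields

$$\sum_{0<s_j\le t}\varphi(d_j)\le\sum_{B\in\mathcal B_t}\ell_{B,I_B}+o(t).\tag{C.7}$$

Condition on the input, the marks and the restart times. The simulations do not depend on the draws. All losses are therefore fixed, and the draws $I_B$ are independent.

The $n$th listed block has stage $q\le1+\log_4n$, so its loss has variance $O(\log^4n)$. By Kolmogorov's strong law, the sum on the right of (C.7) differs from its conditional mean by $o(t)$.

We use the standard bound for exponential weights [16, Theorem 2.2]. With $N$ experts, losses in $[0,1]$ and learning rate $\lambda$, the expected loss over $n$ rounds exceeds that of any expert by at most $(\ln N)/\lambda+n\lambda/8$.

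In any initial part of a stage $q\ge k$, the regret against rule $k$ is thus at most $\Lambda_q2^q(\ln q+1/8)$. We have $2^q\le2\sqrt t$, and $O(\log^2t)$ stages are involved over all epochs. The total regret is therefore $O(\sqrt t\log^5t)$. Stages $q<k$ contribute a loss of $O(\log t)$.

Combining these bounds with (C.7), Lemma C.2 and (C.6) gives

$$\sum_{0<s_j\le t}\varphi(d_j)\le\sum_{0<s_j\le t}\varphi(\tilde d_j)+o(t).$$

By (5) and (C.1), $\limsup_tZ(t)\le D^*+5\epsilon$. Letting $\epsilon\to0$ along a sequence proves the almost sure bound.

Finally, $Z(t)$ is dominated by $(\nu t)^{-1}\sum_{0<s_j\le t}\Phi_j$, which converges in $L^1$. Hence $\mathsf E[Z(t)-D^*]^+\to0$. By (a), $\Pi^\star$ is admissible, so $\liminf_t\mathsf EZ(t)\ge D^*$. These two facts give $\mathsf E|Z(t)-D^*|\to0$. ∎

## Appendix D. Proofs of Propositions 4 and 5

A periodic input with a uniformly random phase is stationary and ergodic. A *train* is a run of back-to-back packets, and a *pair* is a train of two.

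*Proof of Proposition 4.* Send one train per period, with a uniform phase. Make the train long enough that the input workload exceeds $\gamma_0+1$ for a positive time. Since $f>0$, the period can be made so long that (6) holds and the input itself satisfies the gSBB bound. Then $D^*=0$.

Let $Q(t)$ be the amount of traffic held in the regulator. By (1), $W_\rho(t;R_{\rm i})\le W(t)+Q(t)$. Suppose (2) holds on every deterministic input, and condition on the phase. Whenever the input workload is at least $\gamma_0+1$, we have $Q(t)\ge1$ with probability at least $1-f(\gamma_0)$.

Thus $\mathsf E\int_0^tQ(u)\,du$ grows at least linearly. This integral is at most $L_{\max}\sum_{s_j\le t}d_j$. Hence $D(\Pi)>0$, which contradicts (c). ∎

*Proof of Proposition 5.* On the inputs below, all $x_j$ and $y_j$ are integers. Let $\bar f$ be the piecewise-linear approximation to $f$ used in [1]. The regulator $\Pi_{\rm KM}$ uses the highest grid level allowed by (9) that passes its test, and level $0$ if none passes.

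For a trial level $y$, the transmission ends at $b=e_j-y+1$. The tests of [1, Sec. IV-F] give the following.

- Level $1$ passes if and only if $O_1(b)\le b\bar f(2)$.
- A level $y\ge2$ passes only if $O_1(b)+(1-\bar f(1))y\le b\bar f(1)$.

The charge at threshold $1$ is $2$ for a level $y\ge1$, and $0$ for level $0$.

*(i)* Send a pair every $5$ time units, with a uniform phase. Put $p=\bar f(2)\in(0,1/6]$. Only second packets can get level $1$. The $k$th packet to get it is the first one, after the previous such packet, whose trial time $b$ satisfies $2k-1\le pb$.

The times $(2k-1)/p$ are at least $12$ apart, and the first is at least $6$. Hence this $b$ is uniform on an interval of length $5$ starting at $(2k-1)/p$. The workload is at least $1$ on $[b-1,b+1]$. So at $t=(2k-1)/p+1$, we have $\mathsf P\{W(t)\ge1\}\ge2/5$ for every $k$.

Moreover, $O_1(b+1)=2k>p(b+1)$, which proves the remark in Section V.

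*(ii)* Each period has length $12n$, and the phase is uniform. The period starts with a train of $n$ packets in a slot of length $2n$. Then come $2n$ pairs, each at the start of a slot of length $5$. There are $5n$ packets per period, and the load is $5/6$.

A regulator that knows this law learns the phase in bounded time. It can then pass each long train without delay and hold the second packet of each pair for one time unit. Its workload is at least $1$ for a time $2(n-1)$ per period, so it is admissible. Its mean delay is $2/5$.

For $\Pi_{\rm KM}$, let $N_j$ count the packets $i<j$ with $y_i\ge1$, and put $S_j=e_j/6-2N_j$. After the first period, $e_{j+1}-e_j\le3$. Hence $S_{j+1}\le S_j+1/2$ always, and $S_{j+1}\le S_j-3/2$ when $y_j\ge1$.

If $x_j\ge1$ and $S_j\ge2$, then level $1$ is allowed and passes, so $y_j\ge1$. At least one of any two consecutive packets has $x_j\ge1$. Therefore $S_{j+2}\le\max\{3,S_j-1\}$, and eventually $S_j\le3$.

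For a trial level $y\ge2$, we have $O_1(b)=2N_j+2-y$, so the test requires $S_j\ge11/6$. But (9) then forces $y_{j-1}\ge1$, which eventually gives $S_j\le3/2$. Thus all levels are eventually at most $1$.

From then on, each long train suffers a total delay of at least

$$\sum_{i=1}^{n-1}(i-1)=\frac{(n-1)(n-2)}2.$$

Dividing by $5n$ completes the proof. ∎
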